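# Regression with many centres on Riemannian symmetric spaces

Claude

*Autonomous unpublished manuscript*

**Summary.** We determine how many centres, or intercepts, the intrinsic regression model of Cornea, Zhu, Kim and Ibrahim can carry. There are $N$ classes of $T$ observations. Each class has its own centre and residual distributions, and the coefficients of a geodesic link are common to all. In Euclidean space, $T=2$ suffices for $\sqrt n$-consistent estimation, where $n=NT$. We prove that, on every non-flat Riemannian symmetric space, no fixed $T$ suffices even for uniform consistency. Suppose that the residuals are bounded by a small constant $\rho$, the parameters lie in a small fixed neighbourhood and the covariates are bounded and non-degenerate within classes. Then a class size of order $\log N$ is necessary and sufficient for uniform $\sqrt n$-consistency. The lower and upper bounds for the critical value of $T/\log N$ are both asymptotic to $1/\log\{1/(\kappa\rho^2)\}$ as $\rho\to0$, where $\kappa$ is the largest absolute sectional curvature. The upper bound comes from an explicit estimator with exponentially small bias.

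*Keywords*: Curvature; Fixed effects; Incidental parameters; Minimax lower bound; Multicentre link function; Riemannian symmetric space

## 1. Introduction

Shapes, directions and diffusion tensors are often observed in small groups, such as repeated scans of one subject or the members of a matched set. It is then natural to give each group its own baseline and to estimate covariate effects within groups. For Euclidean responses this is easy, because differencing removes the baselines. This paper asks what the baselines cost when the response lies in a Riemannian symmetric space (RSS).

Cornea *et al.* (2017) introduced a regression model on an RSS that restricts only the conditional mean of an intrinsic residual. It covers the geodesic links of Fletcher (2013) and Kim *et al.* (2014), and its multicentre version has one centre for each class of the discrete covariates. Their $\sqrt n$-theory concerns a parameter of fixed dimension, and hence a fixed number of centres. Grouped manifold-valued data have otherwise been treated by hierarchical models (Muralidharan and Fletcher, 2012; Schiratti *et al.*, 2017).

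A growing number of centres raises the incidental parameter problem of Neyman and Scott (1948). In some likelihood models such parameters can be eliminated (Bonhomme, 2012), whereas in others identification fails (Chamberlain, 2010). General remedies reduce the bias to a higher power of $1/T$ (Waterman and Lindsay, 1996; Hahn and Newey, 2004) or use approximately valid moment conditions (Dhaene and Weidner, 2023). The work that is closest to our estimator is on higher order orthogonal moments, in likelihood models (Bonhomme *et al.*, 2024) and in moment condition models (Bonhomme *et al.*, 2026). A correction of fixed order leads to a requirement of the form $N=o(T^k)$. Bounds that shrink exponentially in $T$ are known for average effects in other panel models (Chernozhukov *et al.*, 2013). These results do not say whether the centres of an intrinsic regression can be eliminated, and we know of no lower bound for this problem.

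We make four contributions, for the geodesic link on an arbitrary non-flat RSS and under the conditions of Section 3.1.

(a) For every $T$, we construct random centres and residual distributions under which a non-zero effect and no effect give exactly the same distribution of the data.

(b) We prove a minimax lower bound that rules out the $\sqrt n$-rate when $T$ is below a multiple of $\log N$.

(c) We construct an estimator that attains the $\sqrt n$-rate when $T$ is above a multiple of $\log N$. For non-degenerate residuals it also yields Wald tests.

(d) We show that the two multiples agree to first order for concentrated residuals.

Thus, in this setting, the number of centres can be raised from a constant to the order of $n/\log n$, and no further.

Section 2 collects the geometry and Section 3 formulates the model. Section 4 states the results and Section 5 discusses their limits. All proofs are in the appendices.

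## 2. Differential geometry preliminaries

Let $\mathcal M$ be an RSS of dimension $d_{\mathcal M}$ with base point $p$, and identify $T_p\mathcal M$ with $\mathbb R^{d_{\mathcal M}}$. For $q$ near $p$, let $\Gamma_q:T_p\mathcal M\to T_q\mathcal M$ be parallel transport along the shortest geodesic. The maps $\mathrm{Exp}$, $\mathrm{Log}$ and $\Gamma$ are real analytic near $p$. Let $\kappa$ be the largest absolute sectional curvature. We assume that $\kappa>0$ and rescale the metric so that $\kappa=1$.

Our lower bounds are constructed on a surface in $\mathcal M$. Let orthonormal vectors $v,v'\in T_p\mathcal M$ span a plane of curvature $\varsigma=\pm1$. This plane is a critical point of the sectional curvature, so it contains $R(v,v')v'$ and $R(v',v)v$, where $R$ is the curvature tensor. It is therefore a Lie triple system and is tangent to a totally geodesic surface $\mathcal S$ (Helgason (1978), chapter IV, theorem 7.2). Since $R$ is parallel, $\mathcal S$ has constant curvature $\varsigma$.

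Near $p$, we may therefore compute $\mathrm{Exp}$, $\mathrm{Log}$ and $\Gamma$ on $\mathcal S$ as on the unit sphere or the hyperbolic plane. We write $(\mathrm{sn},\mathrm{cs})$ for $(\sin,\cos)$ if $\varsigma=1$ and for $(\sinh,\cosh)$ if $\varsigma=-1$.

## 3. Multicentre intrinsic regression model

### 3.1. Formulation

We observe independent responses $y_{it}\in\mathcal M$ at fixed covariates $x_{it}\in\mathbb R^{d_x}$, for $i=1,\dots,N$ and $t=1,\dots,T$, where $T\ge2$. The link function is

$$\mu_{it}=\mathrm{Exp}_{q_i}(\Gamma_{q_i}Bx_{it}),\tag{1}$$

where $q_i$ is the centre of class $i$ and $B$ is a $d_{\mathcal M}\times d_x$ matrix. This is the geodesic link of Cornea *et al.* (2017), with one centre for each class. The response $y_{it}$ has distribution $P_i(\cdot\mid x_{it})$, so observations in the same class with the same covariate are identically distributed. We assume only that

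$$E\{\mathrm{Log}_{\mu_{it}}(y_{it})\}=0,\qquad \mathrm{dist}(y_{it},\mu_{it})\le\rho .\tag{2}$$

These are their conditions (6) and (4). The pair $(q_i,P_i)$ is the nuisance parameter of class $i$.

Let $\|\cdot\|$ be the Euclidean norm of a vector or matrix, and let $\bar x_i$ be the mean covariate in class $i$. The following conditions hold throughout.

(C1) $\|x_{it}\|\le1$, and $S_x=\{N(T-1)\}^{-1}\sum_{i,t}(x_{it}-\bar x_i)(x_{it}-\bar x_i)^{\mathrm T}\succeq\lambda I$ for a fixed $\lambda>0$.

(C2) $\mathrm{dist}(q_i,p)\le r_0$, $\|B\|\le r_0$ and $0<\rho\le r_0$.

Here $r_0$ is a sufficiently small constant that depends only on $(\mathcal M,d_x,\lambda)$. Positive constants $c$ and $C$, with or without numerical subscripts, depend only on the same three quantities and not on $r_0$. Constants $c_\rho$ and $C_\rho$ may also depend on $\rho$.

The minimax risk for a given design is

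$$\mathcal R=\inf_{\hat B}\,\sup\,(E\|\hat B-B\|^2)^{1/2},$$

where the supremum is over $B$ and the nuisance parameters. A lower bound for $\mathcal R$ also applies to any larger model, such as one with unbounded residuals.

### 3.2. A theoretical example: matched pairs on the sphere

Take $T=2$, $x_{i1}=0$ and $x_{i2}=1$. In Euclidean space, $y_{i2}-y_{i1}$ has mean $B$ whatever the centre is.

A similar device works on the unit sphere if the intrinsic mean in model (2) is replaced by the extrinsic mean, so that $E(y_{it})$ is a positive multiple of $\mu_{it}$. By independence, the vector

$$(p^{\mathrm T}y_{i1})y_{i2}-(p^{\mathrm T}y_{i2})y_{i1}$$

then has mean $B+O(r_0\|B\|)$. Its average over the pairs detects effects of order $n^{-1/2}$. We shall see that model (2) admits no such device for any fixed $T$.

## 4. Lower bounds, estimation and test procedures

### 4.1. Classes of fixed size

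Let $B_\beta$ be the matrix with first column $\beta v$ and all other columns zero.

**Theorem 1.** Let $0<\beta\le(c_1\rho)^{4T+1}$. For each class there are two prior distributions for its nuisance parameter, one satisfying model (2) with $B=0$ and the other with $B=B_\beta$, under which $(y_{i1},\dots,y_{iT})$ has the same marginal distribution. Consequently the following results hold for every $N$.

(a) $\mathcal R\ge\frac12(c_1\rho)^{4T+1}$.

(b) Every level $\alpha$ test of $B=0$ has power at most $\alpha$ at some parameter value with $B=B_\beta$.

Theorem 1 shows that $B$ is not identified when the nuisance parameters are random effects with an unrestricted distribution given the covariates. No choice of instruments or weight matrix in a generalized method of moments can repair this. The proof uses the fact that, on a curved surface, the logarithmic map restricted to a circle has Fourier components of every order. In the plane it has only three.

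### 4.2. Classes of growing size

For finite $N$, the two marginal distributions need only be close. This gives a bound with a better dependence on $\rho$.

**Theorem 2.** For all $N$ and $T$ and every estimator $\hat B$, there is a parameter value at which

$$\|\hat B-B\|\ \ge\ c_\rho\,N^{-1/3}\left\{\frac{c_2\,\rho}{\log(1/\rho)}\right\}^{T/3}$$

with probability at least $\frac14$.

Theorem 2 locates the class size below which the $\sqrt n$-rate is lost. Although all the data lie near $p$, the proof depends on the conjugate points of a geodesic. These occur at multiples of $\pi$ under positive curvature, and at imaginary multiples of $\pi$ under negative curvature.

### 4.3. A differencing estimator

We work in normal co-ordinates at $p$. Put

$$g(q,b)=\mathrm{Exp}_q(\Gamma_qb),\qquad \mathcal E(y,q,b)=\Gamma_{g(q,b)}^{-1}\mathrm{Log}_{g(q,b)}(y),$$

so that $\mathcal E_{it}=\mathcal E(y_{it},q_i,Bx_{it})$ is the rotated residual of Cornea *et al.* (2017). For a trial centre $a$, define

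$$H(z;a,b)=-\int_0^1\partial_q\mathcal E\{g(a,b),a+sz,b\}\,ds,$$

$$G(z;y,a,b)=z+H(z;a,b)^{-1}\mathcal E(y,a+z,b).\tag{3}$$

We have $H(0;0,0)=I$ and $\mathcal E\{g(a,b),a+z,b\}=-H(z;a,b)z$. Hence $G$ vanishes identically in $z$ when $y=g(a,b)$.

Define linear operators $D_k$ on power series in $z$ by $D_k1=0$ and $D_kz^{m}=(m_k/|m|)z^{m}/z_k$ for multi-indices $m\ne0$. They satisfy

$$f(z)-f(0)=\sum_kz_kD_kf(z).\tag{4}$$

Fix a class $i$, a value of $B$ and an ordering $o=(o_1,\dots,o_T)$ of $1,\dots,T$, where $T\ge3$. Write $y_j=y_{io_j}$ and $b_j=Bx_{io_j}$, and let $a$ be the solution near $p$ of $g(a,b_2)=y_2$. Set

$$f_2(z)=\mathcal E(y_1,a+z,b_1),\qquad f_j(z)=\sum_kG_k(z;y_j,a,b_j)\,D_kf_{j-1}(z),\quad j=3,\dots,T.\tag{5}$$

The *differenced residual* is $\mathcal D_{io}(B)=\sum_{j=2}^Tf_j(0)$. It involves only Taylor coefficients of order at most $T-2$. Each step of recursion (5) spends one observation to remove one order of bias, as with higher order influence functions (Robins *et al.*, 2008). In Euclidean space, $\mathcal D_{io}$ is the ordinary difference $(y_1-b_1)-(y_3-b_3)$.

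For each non-zero residue $k$ modulo $T$, choose one ordering with $o_3-o_1\equiv k$ and take its $T$ translates modulo $T$. Let $\mathcal O$ be the resulting set of $T(T-1)$ orderings. Over $\mathcal O$, each $o_j$ is uniformly distributed, and $(o_1,o_3)$ runs once through all ordered pairs of distinct indices. Define

$$\Psi_i(B)=\frac1{|\mathcal O|}\sum_{o\in\mathcal O}\mathcal D_{io}(B)(x_{io_1}-\bar x_i)^{\mathrm T},\qquad \Psi=\frac1N\sum_{i=1}^N\Psi_i,$$

and let $\hat B_{\mathrm D}$ minimize $\|\Psi(B)\|$ over $\|B\|\le r_0$.

**Theorem 3.** For all $N\ge1$ and $T\ge3$, and at every parameter value,

$$(E\|\hat B_{\mathrm D}-B\|^2)^{1/2}\le C\rho\,n^{-1/2}+(C_3\rho)^{T-1}.$$

Theorem 3 shows that the unknown centres cost an exponentially small term, with no change in the order of the variance. The estimator does not require knowledge of $\rho$. We take $r_0<1/C_3$ from now on.

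### 4.4. Hypothesis testing

Let $\psi_i=\mathrm{vec}(\Psi_i)$, let $\hat J$ be the Jacobian of $\mathrm{vec}(\Psi)$ at $\hat B_{\mathrm D}$, and put

$$\hat\Sigma=N^{-2}\hat J^{-1}\Big\{\sum_i\psi_i(\hat B_{\mathrm D})\psi_i(\hat B_{\mathrm D})^{\mathrm T}\Big\}\hat J^{-\mathrm T}.$$

**Theorem 4.** Fix $\rho$. Suppose that $\|B\|\le r_0/2$ and that $\mathrm{var}(\mathcal E_{it})\succeq\lambda\rho^2I$ for all $i$ and $t$. If $N\to\infty$ and $n^{1/2}(C_3\rho)^{T-1}\to0$, then

$$\hat\Sigma^{-1/2}\,\mathrm{vec}(\hat B_{\mathrm D}-B)\xrightarrow{\ \mathrm d\ }\mathcal N(0,I).$$

Theorem 4 implies that Wald statistics for linear hypotheses about $B$ have their usual $\chi^2$ limits.

### 4.5. The critical class size

Define

$$\tau_-=\frac1{2\log\{\log(1/\rho)/(c_2\rho)\}},\qquad \tau_+=\frac1{2\log\{1/(C_3\rho)\}}.$$

**Corollary 1.** Fix $\rho$ and let $N\to\infty$.

(a) $\mathcal R\to0$ if and only if $T\to\infty$.

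(b) If $\limsup T/\log N<\tau_-$, then no estimator is uniformly $\sqrt n$-consistent, and $n^{1/2}\mathcal R\to\infty$.

(c) If $\liminf T/\log N>\tau_+$, then $\hat B_{\mathrm D}$ is uniformly $\sqrt n$-consistent, and the rate condition of theorem 4 holds.

Part (a) follows from theorems 1 and 3, and part (c) from theorem 3. For part (b), multiplying the bound in theorem 2 by $N^{1/2}$ gives $c_\rho\{N\exp(-T/\tau_-)\}^{1/6}$, which diverges.

As $\rho\to0$ we have $\tau_-/\tau_+\to1$. In the original units of length, both bounds for the critical class size therefore take the form

$$T=\{1+o(1)\}\,\frac{\log N}{\log\{1/(\kappa\rho^2)\}},$$

where first $N\to\infty$ and then $\rho\to0$.

## 5. Discussion

Any non-zero curvature changes the class size that is needed for $\sqrt n$-inference in model (1)–(2) from 2 to the order of $\log N$. This applies to spheres, Kendall's planar shape spaces, rotation groups and positive definite matrices with the affine invariant metric, except in their flat low dimensional cases. The example in Section 3.2 shows that the effect depends on the choice of the intrinsic mean.

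Several questions remain open. The threshold constant is determined only to first order in the limit $\rho\to0$. For fixed $T$ and $N\to\infty$, we place the minimax risk between $(c\rho)^{4T+1}$ and $(C\rho)^{T-1}$ but do not determine the exact exponent. Our least favourable distributions differ between classes and are supported on curves or finite sets, so the lower bounds do not cover models that impose a common residual distribution or a smooth density. The upper bounds need the local condition (C2), and we do not claim that $\hat B_{\mathrm D}$ is efficient.

## Appendix A: Proof of theorem 1

Fix one class and drop its index. Put $r=\rho/2$ and $r'=r/10$. In polar co-ordinates on $\mathcal S$ about $p$, let $y(\phi)$ have radius $r$ and angle $\phi$, and let $q_\theta$ have radius $r'$ and angle $\theta$. All responses will lie on the circle $y(\cdot)$.

Write $\oint$ for the average over $\phi$. For a function of one or several angles, let $\|f\|_W$ be the sum of the moduli of its Fourier coefficients. This norm dominates the supremum norm and is multiplicative on tensor products. Call $f$ *balanced at $q$* if $\oint f(\phi)\,\mathrm{Log}_q\,y(\phi)=0$.

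In normal co-ordinates, $\Gamma_q^{-1}\mathrm{Log}_q(y)=y-q+O(r^3)$ for $\|q\|,\|y\|\le r$. Hence the linear map

$$(a_1,a_2)\mapsto\oint(a_1\cos\phi+a_2\sin\phi)\,\Gamma_q^{-1}\mathrm{Log}_q\,y(\phi)$$

equals $(r/2)\{I+O(r^2)\}$. Adding a suitable first harmonic therefore gives two facts.

(i) There is a probability density $f_\theta$ that is balanced at $q_\theta$, with $\|f_\theta-1\|_W=\frac15+O(r^2)\le\frac14$.

(ii) If a probability density $f$ is balanced at $q_\theta$, and $\mu\in\mathcal S$ is within $\beta\le r/2$ of $q_\theta$, then there is a real $f^\mu$ that is balanced at $\mu$, with $\oint f^\mu=1$ and $\|f^\mu-f\|_W\le C\beta/r$.

### A.1. Cancelling a frequency by higher frequencies

**Lemma 1.** For every integer $j$ there are constants $c_{jl}$, $l>j$, at most two of them non-zero, such that $|c_{jl}|\le Cr^{-4}$ and

$$\nu_{j,\theta}(\phi)=e^{\mathrm ij\phi}+\sum_{l>j}c_{jl}\,e^{-\mathrm i(l-j)\theta}e^{\mathrm il\phi}$$

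is balanced at $q_\theta$ for every $\theta$.

*Proof.* Put $\varphi=\phi-\theta$, $d=\mathrm{dist}\{q_\theta,y(\phi)\}$ and $b=\mathrm{sn}\,r\;\mathrm{sn}\,r'$. Then $\mathrm{cs}\,d=\mathrm{cs}\,r\;\mathrm{cs}\,r'+\varsigma b\cos\varphi$. The radial and tangential components of $\mathrm{Log}_{q_\theta}y(\phi)$ are

$$\frac d{\mathrm{sn}\,d}\,\big(\mathrm{sn}\,r\;\mathrm{cs}\,r'\cos\varphi-\mathrm{cs}\,r\;\mathrm{sn}\,r',\ \ \mathrm{sn}\,r\sin\varphi\big).$$

Up to a non-zero constant factor in each component, this vector is

$$V(\varphi)=\frac d{\mathrm{sn}\,d}\,(e^{\mathrm i\varphi}+e^{-\mathrm i\varphi}-2\alpha,\ \ e^{\mathrm i\varphi}-e^{-\mathrm i\varphi}),\qquad \alpha=\tfrac1{10}+O(r^2).$$

Let $V_j=\oint e^{\mathrm ij\varphi}V(\varphi)$. We must find constants such that $V_j+\sum_{l>j}c_{jl}V_l=0$.

We use the integral $d/\mathrm{sn}\,d=\int_0^\infty(\cosh\tau+\mathrm{cs}\,d)^{-1}d\tau$. With $a_\tau=\cosh\tau+\mathrm{cs}\,r\;\mathrm{cs}\,r'$, the Poisson kernel expansion gives

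$$\frac1{a_\tau+\varsigma b\cos\varphi}=\frac{\sum_jz_\tau^{|j|}e^{\mathrm ij\varphi}}{(a_\tau^2-b^2)^{1/2}},\qquad z_\tau=\frac{-\varsigma b}{a_\tau+(a_\tau^2-b^2)^{1/2}}=\frac{-\varsigma r^2\{1+O(r^2)\}}{20(1+\cosh\tau)}.\tag{6}$$

Let $\sigma$ be the image of $(a_\tau^2-b^2)^{-1/2}d\tau$ under $\tau\mapsto z_\tau$. It is a positive measure of bounded mass, carried by numbers of one sign and of size $O(r^2)$. For $j\ge1$,

$$V_j=\int z^{j-1}h(z)\,\sigma(dz),\qquad h(z)=(z^2+1-2\alpha z,\ z^2-1).$$

Direct calculation gives $\det\{h(z),h(z')\}=2(z'-z)\{z+z'-\alpha(1+zz')\}$. The measure

$$\Omega(dz,dz')=(z-z')^2\{\alpha(1+zz')-z-z'\}\,\sigma(dz)\,\sigma(dz')$$

is positive for small $r$. Symmetrizing in $(z,z')$, we obtain for $j\ge1$

$$\Delta_j:=\det(V_j,V_{j+1})=-\iint(zz')^{j-1}d\Omega,\qquad \det(V_j,V_{j+2})=-\iint(zz')^{j-1}(z+z')\,d\Omega .$$

In particular $|\det(V_j,V_{j+2})|\le|\Delta_j|$. By equation (6), $cr^4\le|\Delta_1|\le Cr^4$ and $|\Delta_2|\ge cr^8$; for the lower bounds, restrict the integrals to $\tau\in[0,1]$ and $\tau'\in[2,3]$. Since $zz'>0$, the Cauchy–Schwarz inequality shows that $|\Delta_j/\Delta_{j+1}|$ is non-increasing in $j$. It is therefore at most $Cr^{-4}$. The identity

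$$\Delta_{j+1}V_j-\det(V_j,V_{j+2})V_{j+1}+\Delta_jV_{j+2}=0$$

now proves the lemma for $j\ge1$. For $j\le0$, express $V_j$ in the basis $V_1,V_2$ by Cramer's rule, using $\sup_l\|V_l\|\le C$ and $|\Delta_1|\ge cr^4$. ∎

### A.2. Signed mixtures under the null hypothesis

Let $\mathcal C_\theta$ be the convex set of probability densities $f$ that are balanced at $q_\theta$ and satisfy $\|f-1\|_W\le\frac12$. A *configuration* is a tuple $(\theta,f_1,\dots,f_T)$ with all $f_t\in\mathcal C_\theta$, and with $f_t=f_{t'}$ whenever $x_t=x_{t'}$. It specifies a nuisance parameter for $B=0$. For a countably supported signed measure $\Pi$ on configurations, let $|\Pi|$ be its total variation norm and put $Q(\Pi)=\int f_1\otimes\dots\otimes f_T\,d\Pi$.

**Lemma 2.** Let $F$ be a real function of $T$ angles with $\|F\|_W<\infty$, invariant under permutations of arguments that have equal covariates. Then $F=Q(\Pi)$ for some $\Pi$ with $|\Pi|\le(Cr^{-4})^T\|F\|_W$.

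*Proof.* The product $\prod_t\nu_{j_t,\theta}(\phi_t)$ is a polynomial in $e^{-\mathrm i\theta}$ with constant term $\prod_te^{\mathrm ij_t\phi_t}$. This character is therefore the average of the product over a sufficiently fine equally spaced grid of values of $\theta$.

The real and imaginary parts of $\nu_{j,\theta}$ are balanced at $q_\theta$. For a real balanced $\nu$, put $\nu'=\nu-(\oint\nu)f_\theta$. Then $\|\nu'\|_W\le3\|\nu\|_W$, and $f_\theta+\nu'/(4\|\nu'\|_W)\in\mathcal C_\theta$ if $\nu'\ne0$. So $\nu$ is a linear combination of members of $\mathcal C_\theta$ whose coefficients have absolute sum at most $25\|\nu\|_W$. It follows that every character is a complex combination of products $g_1\otimes\dots\otimes g_T$, each with all factors in a common $\mathcal C_\theta$, with absolute coefficient sum at most $(Cr^{-4})^T$.

Next symmetrize within each block of equal covariates. For a block of size $k$, the polarization identity is

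$$\mathrm{Sym}(g_1\otimes\dots\otimes g_k)=\frac1{k!}\sum_{\emptyset\ne K\subseteq\{1,\dots,k\}}(-1)^{k-|K|}|K|^k\Big(\frac1{|K|}\sum_{t\in K}g_t\Big)^{\otimes k}.$$

The averages belong to $\mathcal C_\theta$, and the coefficients have absolute sum at most $(2e)^k$. To finish, expand $F$ in characters, symmetrize each character and take real parts of the coefficients. ∎

### A.3. Matching the two hypotheses

Given a configuration, let $\mu_t=\mathrm{Exp}_{q_\theta}(\Gamma_{q_\theta}B_\beta x_t)$. This point lies in $\mathcal S$, within $\beta$ of $q_\theta$. By fact (ii), for small $c_1$ the functions $f_t^{\mu_t}$ are probability densities with $\|f_t^{\mu_t}-1\|_W\le1$. They specify a nuisance parameter for $B=B_\beta$. Define $Q^\beta(\Pi)$ in the same way as $Q(\Pi)$, with these densities in place of the $f_t$.

The function $Q^\beta(\Pi)-Q(\Pi)$ has the invariance that lemma 2 requires, and its norm is at most $CT2^T(\beta/r)|\Pi|$. For small $c_1$ it therefore equals $Q(\Pi')$ for some $\Pi'$ with $|\Pi'|\le|\Pi|/2$.

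Let $\Pi_0^-$ be a unit mass at any configuration. Taking Jordan decompositions, we obtain recursively positive measures $\Pi_k^\pm$ such that

$$Q^\beta(\Pi_k^-)-Q(\Pi_k^-)=Q(\Pi_{k+1}^+)-Q(\Pi_{k+1}^-),\qquad |\Pi_{k+1}^+|+|\Pi_{k+1}^-|\le2^{-k-1}.$$

Summing over $k\ge0$ gives

$$Q^\beta\Big(\sum_{k\ge0}\Pi_k^-\Big)=Q\Big(\Pi_0^-+\sum_{k\ge1}\Pi_k^+\Big).$$

Both mixing measures are positive, finite and non-zero. Integrating the identity shows that they have the same mass, and normalizing them gives the two priors.

If these priors are used independently across classes, the whole sample has the same distribution under $B=0$ and $B=B_\beta$. Parts (a) and (b) follow. ∎

## Appendix B: Proof of theorem 2

Now put $r=\rho/8$, $L=\log(1/r)$ and $I=[-r,r]$, and let $\gamma(s)=\mathrm{Exp}_p(sv)$. Write $y=(a,h)$ for the point of $\mathcal S$ at signed perpendicular distance $h$ from $\gamma(a)$. Its distance $d$ from $\gamma(s)$ satisfies $\mathrm{cs}\,d=\mathrm{cs}\,u\;\mathrm{cs}\,h$, where $u=s-a$. Define

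$$\ell_s(a,h)=\langle\mathrm{Log}_{\gamma(s)}(y),\dot\gamma(s)\rangle=-\tfrac12\,\partial_s(d^2).$$

A distribution on $\mathcal S$ that is symmetric under $h\mapsto-h$ satisfies the moment condition at $\gamma(s)$ exactly when $\ell_s$ has mean zero.

For $s,a\in I$, the function $\ell_s(a,\cdot)$ is holomorphic and bounded by 1 on a fixed disc about 0. Since $\frac12\partial_h^2(d^2)=u\,\mathrm{cs}\,u/\mathrm{sn}\,u$ at $h=0$, we have

$$\ell_s(a,0)=a-s,\qquad \partial_h^2\ell_s(a,0)=\frac{u-\mathrm{sn}\,u\;\mathrm{cs}\,u}{\mathrm{sn}^2u}.\tag{7}$$

### B.1. A bound for simultaneous approximation

Let $\|\cdot\|_I$ be the supremum norm on $I$. Let $\mathrm{err}_T(f)$ be the distance in this norm from a function $f$ of $s$ to the polynomials of degree at most $T$.

We use two classical inequalities for a polynomial $f$ of degree at most $k$ (DeVore and Lorentz (1993), chapter 4). Markov's inequality is $\|f'\|_I\le(k^2/r)\|f\|_I$. Bernstein's growth inequality gives $|f(s)|\le(3K/r)^k\|f\|_I$ for complex $s$ with $|s|\le K$, where $K\ge r$.

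**Lemma 3.** Every real polynomial $A$ of degree at most $T$ satisfies

$$\|A\|_I\le\Lambda_T\sup_{y\in I^2}\mathrm{err}_T\{A(s)\ell_s(y)\},\qquad \Lambda_T=C_\rho(CL/r)^T\ge1 .$$

*Proof.* Since $\mathrm{err}_T$ is non-increasing in $T$, it suffices to treat large $T$ with $r$ fixed. Normalize $\|A\|_I=1$ and denote the supremum by $\epsilon$. We write $\mathrm{neg}$ for any term that is $O(e^{-KT})$ for every fixed $K$, uniformly in $A$ and in $a\in I$.

*Step 1: differentiation in $h$.* By Markov's inequality and the Hahn–Banach theorem, there is a signed measure on $I$, of norm at most $T^8/r^2$, that represents $f\mapsto f''(0)$ on polynomials of degree at most $T^2$. The Taylor polynomial of $\ell_s(a,\cdot)$ of that degree has error at most $2^{-T^2}$ on $I$. Integrating in $h$, and using the fact that $\mathrm{err}_T$ is a seminorm, we obtain

$$\mathrm{err}_T\{A(s)\,\partial_h^2\ell_s(a,0)\}\le\epsilon_1:=T^8r^{-2}\epsilon+\mathrm{neg}.$$

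*Step 2: evaluation at conjugate points.* Fix $a\in I$ and let $\tilde A$ be the best approximating polynomial in step 1. Then $\|\tilde A\|_I\le2$. By equation (7), the entire function

$$F(s)=A(s)(u-\mathrm{sn}\,u\;\mathrm{cs}\,u)-\tilde A(s)\,\mathrm{sn}^2u$$

satisfies $\|F\|_I\le\epsilon_1$. Let $\varpi=\pi$ if $\varsigma=1$ and $\varpi=\mathrm i\pi$ if $\varsigma=-1$. Then $F(a+j\varpi)=j\varpi A(a+j\varpi)$ for every integer $j$.

Put $J=\lceil L\rceil$. In the definition of $F$, replace the two entire functions of $u$ by their Taylor polynomials of degree $\lfloor T/L\rfloor$. On $|s|\le4J$ the remainders are $\mathrm{neg}$, and $|A|$ and $|\tilde A|$ are at most $2(12J/r)^T$. So, on this disc, $F$ is within $\mathrm{neg}$ of a polynomial of degree at most $T+T/L$. Since $(12J/r)^{1/L}\le C$, Bernstein's inequality gives

$$|A(a+j\varpi)|\le\epsilon_2:=(CL/r)^T\epsilon_1+\mathrm{neg},\qquad a\in I,\quad j=1,\dots,J.$$

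*Step 3: interpolation.* Put $k=\lceil(T+1)/J\rceil$. Interpolate $A$ at the $Jk$ nodes $j\varpi+lr/k$, for $1\le j\le J$ and $1\le l\le k$. On $I$, the numerator of each Lagrange basis polynomial has modulus at most $(4^JJ!)^k$. For the node with indices $(j,l)$, the denominator has modulus at least

$$(r/k)^{k-1}(l-1)!\,(k-l)!\,\{(j-1)!\,(J-j)!\}^k\ \ge\ \{r/(2e)\}^k\,(J!/4^J)^k .$$

Because $1/r\le e^J$, each basis polynomial is bounded on $I$ by $C^{Jk}$. Also $Jk\le T+J$, so $1=\|A\|_I\le C^{T+J}\epsilon_2$. For large $T$ this yields $1\le(CL/r)^T\epsilon+\frac12$, as required. ∎

We need the dual form of lemma 3. On polynomials of degree at most $T$, consider the functionals $A\mapsto\int A(s)\ell_s(y)\,\omega(ds)$. Here $y\in I^2$, and $\omega$ is a signed measure on $I$ of norm at most 1 that annihilates those polynomials. These functionals form a compact symmetric set. By the Hahn–Banach theorem, its support function is the supremum in lemma 3. Its convex hull therefore contains $A\mapsto-A(0)/\Lambda_T$.

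Thus there is a signed measure $\zeta(ds,dy)$ of norm at most $\Lambda_T$, involving finitely many values of $y$, such that

$$\int A(s)f(y)\,d\zeta=0,\qquad \int A(s)\ell_s(y)\,d\zeta=-A(0)\tag{8}$$

for every function $f$ and every polynomial $A$ of degree at most $T$.

### B.2. Construction of the priors

Fix one class, and let $x_t\in[-1,1]$ now denote its first covariate. Let $P_s=P_0+s\eta$ be the distribution with masses $\frac12\pm s/(10r)$ at $\gamma(\pm5r)$. Then $\int\ell_{s'}\,dP_s=s-s'$ and $\int\ell_{s'}\,d\eta=1$.

For $y=(a,h)\in I^2$, let $U_y$ be the distribution with equal masses at $(a,\pm h)$. For $s\in I$ define

$$P_{s,y}=\tfrac14U_y+\tfrac34P_{s-\ell_s(y)/3}=P_s+\tfrac14\{U_y-P_s-\ell_s(y)\eta\}.$$

Since $|\ell_s(y)|\le3r$, this is a probability distribution with mass at least $\frac15$ at each of $\gamma(\pm5r)$. It gives $\ell_s$ mean zero.

A *configuration* now consists of the centre $\gamma(s)$ and the response distributions

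$$P_s+\xi\,\frac{1\pm x_t}2\,(P_{s,y}-P_s),\qquad t=1,\dots,T,$$

for some $s\in I$, $y\in I^2$, $\xi\in[0,1]$ and choice of sign. It satisfies model (2) with $B=0$. As before, $Q(\Pi)$ denotes the mixture of the product distributions.

The product distribution is a polynomial of degree at most $T$ in $\xi$. By Markov's inequality on $[0,1]$, its derivative at $\xi=0$ is its integral against a fixed signed measure of norm at most $2T^2$. Take the difference of these derivatives for the two signs, and integrate against $4\zeta$. By equation (8), this gives a signed measure $\Pi$ with $|\Pi|\le16T^2\Lambda_T$ and

$$Q(\Pi)=\dot Q:=\sum_{t=1}^Tx_t\,P_0^{\otimes(t-1)}\otimes\eta\otimes P_0^{\otimes(T-t)}.$$

Since $\dot Q$ has total mass zero, the positive and negative parts $\Pi^\pm$ have a common mass $w\le8T^2\Lambda_T$.

Let $0<\beta\le r/T$. Under $B_\beta$, the centre $\gamma(s)$ gives the means $\gamma(s+\beta x_t)$. As $|\partial_s\ell_s|\le2$, the moment condition is restored by adding to the $t$th distribution a multiple of $\eta$ with coefficient at most $2\beta$ in modulus. This changes the masses at $\gamma(\pm5r)$ by a relative amount of at most $\beta/r$. All responses remain within $7r\le\rho$ of their means. Let $Q^\beta$ denote mixtures of the configurations that have been adjusted in this way.

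Put $Q_0=P_0^{\otimes T}$ and $Q_0^\beta=\bigotimes_tP_{\beta x_t}$. The distributions

$$F_0=\frac{Q_0+\beta Q(\Pi^+)}{1+\beta w}=\frac{(Q_0+\beta\dot Q)+\beta Q(\Pi^-)}{1+\beta w},\qquad F_1=\frac{Q_0^\beta+\beta Q^\beta(\Pi^-)}{1+\beta w}$$

are probability mixtures under $B=0$ and $B=B_\beta$ respectively.

### B.3. Distance between the mixtures

Let $\mathcal H^2(F,F')=\int(\sqrt{dF}-\sqrt{dF'})^2$. This quantity is subadditive over sums and integrals of positive measures, and over products of probability measures.

Put $\delta=T\beta/(5r)\le\frac15$. The density of $Q_0^\beta$ with respect to $Q_0$ is $\prod_t\{1\pm\beta x_t/(5r)\}$. Its linearization in $\beta$ is the density of $Q_0+\beta\dot Q$. The linearization is at least $\frac12$ and differs from the product by at most $\delta^2$. Hence

$$\mathcal H^2(F_0,F_1)\le2\delta^4+\beta w\,T(\beta/r)^2\le9\Lambda_T(T\beta/r)^3 .$$

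Choose $\beta=(r/T)(36N\Lambda_T)^{-1/3}$ and use the construction independently in each class. The two distributions of the whole sample then have $\mathcal H^2\le\frac14$, so their total variation distance is at most $\frac12$.

The events $\|\hat B\|<\beta/2$ and $\|\hat B-B_\beta\|<\beta/2$ are disjoint. Under one of the two mixtures, and hence at some parameter value, the error is therefore at least $\beta/2$ with probability at least $\frac14$. Substituting for $\Lambda_T$ and absorbing the factor $1/T$ into $c_2$ completes the proof. ∎

The last step is Le Cam's two-mixture argument. Deriving priors by duality with polynomial approximation follows Lepski *et al.* (1999) and Cai and Low (2011).

## Appendix C: Proofs of theorems 3 and 4

Write $B_*$ for the true coefficient. Choose $r_1>0$, depending only on $\mathcal M$, such that $\mathcal E(y,a+z,b)$ and $G(z;y,a,b)$ are holomorphic and bounded when all co-ordinates have modulus less than $2r_1$.

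For $f=\sum_mf_mz^m$, put $\|f\|_*=\sum_m|f_m|r_1^{|m|}$, and take the maximum over components for vectors. This norm is submultiplicative, and $\sum_k\|D_kf\|_*\le\|f\|_*/r_1$ for scalar $f$. By Cauchy's estimates, $\mathcal E(y,a+\cdot,b)$ and $G(\cdot;y,a,b)$ are bounded in this norm for $(y,a,b)$ near zero, as are their first two derivatives in $(y,a,b)$. Since $G$ vanishes when $y=g(a,b)$,

$$\|G(\cdot;y,a,b)\|_*\le C\|y-g(a,b)\|.\tag{9}$$

### C.1. Bias of the differenced residual

At $B=B_*$, the vector $z_*=q_i-a$ satisfies $\|z_*\|\le C\rho$, and $\|y_j-g(a,b_j)\|\le C\rho$ for all $j$. Expressions (5) and (9) give $\|f_j\|_*\le C(C\rho)^{j-2}$.

Condition on $y_2$, which fixes $a$ and $z_*$. By expressions (2) and (3), $Ef_2(z_*)=0$ and $E\,G(z_*;y_j,a,b_j)=z_*$ for $j\ge3$. As $y_j$ is independent of $f_{j-1}$, identity (4) gives

$$Ef_j(z_*)=E\sum_kz_{*k}D_kf_{j-1}(z_*)=Ef_{j-1}(z_*)-Ef_{j-1}(0).$$

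Summing over $j$ yields $E\mathcal D_{io}(B_*)=E\{f_T(0)-f_T(z_*)\}$. The norm of the difference in braces is at most $C\|f_T\|_*\|z_*\|$. Therefore

$$\|E\Psi_i(B_*)\|\le(C\rho)^{T-1}.\tag{10}$$

### C.2. Stability

Regard $\mathcal D_{io}$ as a function of the pairs $w_j=(y_j,b_j)$, each ranging over a ball of radius $Cr_0$. On this set, inequality (9) gives $\|G\|_*/r_1\le\vartheta:=Cr_0\le\frac12$.

The series $f_l$ is multilinear in $f_2$ and in $l-2$ factors $G$. A derivative in $w_j$ acts on at most one factor if $j\ne2$, and on each factor in turn if $j=2$. For $l\ge4$, it follows that

$$\sum_j\sup\|\partial_{w_j}f_l(0)\|\le Cl\vartheta^{l-3},\qquad \sum_{j,j'}\sup\|\partial_{w_j}\partial_{w_{j'}}f_l(0)\|\le Cl^2\vartheta^{l-4}.$$

The sum $f_2(0)+f_3(0)$ is a fixed analytic function of $(w_1,w_2,w_3)$. Since $\mathcal E$ has linear part $y-q-b$, this sum has linear part $(y_1-b_1)-(y_3-b_3)$. Hence

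$$\mathcal D_{io}=(y_1-b_1)-(y_3-b_3)+Z(w_1,\dots,w_T),\qquad \sum_j\sup\|\partial_{w_j}Z\|\le Cr_0 .\tag{11}$$

Moreover, the first two derivatives of $\Psi_i$ in $B$ are bounded uniformly in $i$ and $T$.

Averaging equation (11) over $\mathcal O$ has two consequences. First, $\Psi(B)+BS_x$ is Lipschitz in $B$ with constant $Cr_0$. For small $r_0$, condition (C1) then gives

$$\|\Psi(B)-\Psi(B')\|\ge(\lambda/2)\|B-B'\|.\tag{12}$$

Second, each observation occupies each position in a fraction $1/T$ of the orderings, and $\partial_y\mathcal E=I+O(r_0)$. Therefore

$$\Psi_i(B_*)=\frac1{T-1}\sum_t\mathcal E_{it}(x_{it}-\bar x_i)^{\mathrm T}+Z_i,\tag{13}$$

where changing one response within its support changes $Z_i$ by at most $Cr_0\rho/T$.

McDiarmid's (1989) inequality states that a real function of $T$ independent variables, each of which can change it by at most $b$, deviates from its mean by more than $s$ with probability at most $2\exp\{-2s^2/(Tb^2)\}$. Applying it to each entry gives

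$$E\|Z_i-EZ_i\|^2\le Cr_0^2\rho^2/T,\qquad E\|\Psi_i(B_*)-E\Psi_i(B_*)\|^4\le C\rho^4/T^2 .\tag{14}$$

### C.3. Proof of theorem 3

By inequality (12) and the definition of $\hat B_{\mathrm D}$, we have $\|\hat B_{\mathrm D}-B_*\|\le(4/\lambda)\|\Psi(B_*)\|$. The classes are independent, so bounds (10) and (14) give

$$E\|\Psi(B_*)\|^2\le C\rho^2/(NT)+(C\rho)^{2(T-1)}.$$

The theorem follows. ∎

### C.4. Proof of theorem 4

Put $V_n=(T/N)\sum_i\mathrm{var}\{\psi_i(B_*)\}$. The corresponding matrix for the first term of equation (13) is at least $\lambda^2\rho^2I$. By bounds (14) and the triangle inequality, the eigenvalues of $V_n$ lie between $\lambda^2\rho^2/4$ and $C\rho^2$ for small $r_0$. Lyapunov's theorem, bound (10) and the rate condition give

$$n^{1/2}V_n^{-1/2}\,\mathrm{vec}\,\Psi(B_*)\xrightarrow{\ \mathrm d\ }\mathcal N(0,I).$$

By theorem 3, $\hat B_{\mathrm D}-B_*=O_p(n^{-1/2})$, so $\hat B_{\mathrm D}$ is an interior point with probability tending to 1. In that event $\Psi(\hat B_{\mathrm D})=0$, because the Jacobian is invertible by inequality (12).

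Let $J_n$ be the expected Jacobian at $B_*$. It is within $Cr_0$ of $-S_x\otimes I$, so its inverse is bounded. The Jacobians of the $\psi_i$ are independent, bounded and Lipschitz. Hence $\hat J=J_n+o_p(1)$ and

$$\mathrm{vec}(\hat B_{\mathrm D}-B_*)=-J_n^{-1}\mathrm{vec}\,\Psi(B_*)+o_p(n^{-1/2}).$$

The vectors $T^{1/2}\psi_i(B_*)$ have bounded fourth moments, and their means tend to zero uniformly in $i$. Also $\max_iT^{1/2}\|\psi_i(\hat B_{\mathrm D})-\psi_i(B_*)\|=O_p(N^{-1/2})$. It follows that $n\hat\Sigma=J_n^{-1}V_nJ_n^{-\mathrm T}+o_p(1)$, and Slutsky's theorem completes the proof. ∎
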